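\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of the Risk Bound for\\ Robust Fourier Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jeong and Han showed that a diagonal ReLU network on a Fourier embedding, trained one layer at a time by projected SGD, learns nonlinear periodic mixtures from noisy samples. We give a short, self-contained proof of their risk bound. A half-period symmetry replaces the Chebyshev expansions, a one-step inequality replaces the imported last-iterate theorem, and a Gaussian average replaces the Rademacher complexity estimate. The resulting bound has explicit constants and allows any constant step size in the second layer.
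\end{abstract}

\section{Introduction}

We consider the task of learning a periodic mixture
\begin{equation}\label{eq:mixture}
f(\theta)=\sum_l g_l(\cos(\pi a_{2l+1}\theta))+\sum_l h_l(\sin(\pi a_{2l}\theta))
\end{equation}
from noisy values, where the finitely many links $g_l,h_l$ and integer frequencies $a_i$ are unknown. Jeong and Han \cite{JH} place a diagonal layer after the Fourier embedding of \cite{Tancik}, and train first this layer and then the output layer. Their main result \cite[Theorem 10]{JH} bounds the population risk of the final iterate by an optimization error, a Fourier truncation error, a sampling error, and twice the noise variance.

Their proof expands the links and the ReLU in Chebyshev polynomials and computes the population gradient case by case. It then invokes a general high-probability theorem on the last iterate of SGD \cite{LZ}, followed by symmetrization, Talagrand's contraction lemma and sub-exponential concentration. We show that none of these tools is needed.

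\subsection{Our contributions}

\begin{itemize}
\item We prove the risk bound (Theorem~\ref{thm:main}) from convexity, Markov's inequality and Hoeffding's lemma. The only structure of the target that we use is $f(\theta+1)=-f(\theta)$.

\item The same argument gives somewhat more. Any batch size is allowed if the first phase uses enough small steps. The failure probability is $2\delta$ instead of $(T+1)\delta$. The generalization estimate is uniform over both layers, so it accounts for the reuse of the sample.

\item We recover the form of the bound stated in \cite{JH}, under the hypotheses used in its proof (Corollary~\ref{cor:JH}). That statement has a gradient bound $M'$ at a place where the theorem it quotes has $M'^2$, and the corollary restores the square. The appendix, which the main proof does not use, obtains the unsquared formula as well, for labels of unit size and whenever that formula is nontrivial.
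\end{itemize}

\subsection{Related work}

The overall plan is that of \cite{JH}, which draws on \cite{MH}: learn the signs of the first layer, exhibit a good output layer, optimize, and generalize. The pairing of opposite neurons is also from \cite{JH}. We know of no other proof of their theorem.

The ideas behind our last-iterate lemma are known. Moving comparison points are due to Zamani and Glineur \cite{ZG}. Davis and Drusvyatskiy \cite{DD} used the Moreau envelope as a potential for SGD. Envelopes whose parameter shrinks with the remaining time appear in Grimmer and Shen \cite[Section 2.1]{GS} and in Condat and Richt\'arik \cite[Section 3]{CR}; see also \cite{BCCP}. We combine this potential with the absorption of a martingale into a negative quadratic term, as in \cite{LNNEN,LZ}.

Recursions for moment generating functions, which we use for the first layer, are a standard device; see for instance \cite{HLPR}. Our generalization lemma is an instance of PAC-Bayesian Gaussian smoothing \cite{LST,AC,Oliveira}. We prove everything that we take from these works.

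\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the entrywise product, and $P_Q$ for the projection onto the box $[-Q,Q]^d$. The symbol $\lesssim$ hides a universal constant. The ReLU is $\sigma(u)=(u+|u|)/2$, and we take $\sigma'(u)=(1+\sign u)/2$ with $\sign 0=0$. The value $\sigma'(0)$ matters only when a weight is exactly zero, a case not treated in \cite{JH}.

Hoeffding's lemma states that $\E e^{s(X-\E X)}\le e^{s^2b^2/2}$ for all $s\in\R$ if $|X|\le b$. For a finite adapted sequence $Z_t$, iterated conditioning and Markov's inequality give
\begin{equation}\label{eq:markov}
\E[e^{Z_t}\mid\text{past}]\le1\ \text{ for all }t
\quad\Longrightarrow\quad
\mathbb{P}\Big(\sum_t Z_t>\Lambda\Big)\le e^{-\Lambda}.
\end{equation}

\subsection{Organization}

Section 2 treats the diagonal layer, and Section 3 constructs an output layer that reproduces the Fourier partial sum of $f$. Section 4 treats the second phase of training and proves the risk bound. Section 5 concludes.

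\section{Learning Fourier features with a diagonal layer}

The data are independent copies of $(\theta,y)$, where $\theta$ is uniform on $[-1,1]$ and $y=f(\theta)+z$. The noise $z$ is independent of $\theta$, has mean zero, and satisfies $|z|\le\kappa$. Put $Y=\|f\|_\infty+\kappa$.

\begin{assumption}\label{ass}
The function $f$ is continuous and $f(\theta+1)=-f(\theta)$ for all $\theta$.
\end{assumption}

The identity says that only odd frequencies occur in $f$, which is the parity condition in \cite[Assumption 2]{JH}. We do not require $f$ to be bandlimited, or the summands in \eqref{eq:mixture} to have disjoint spectra.

\subsection{The network and its layer-wise training}

Let $d=4m+1\le5m$. The embedding $x=(x_j)_{|j|\le2m}\in\R^d$ of $\theta$ is
\[
x_0=1,\qquad x_{2k-1}=\cos(\pi k\theta),\qquad x_{2k}=\sin(\pi k\theta),\qquad x_{-j}=-x_j\qquad(j,k\ge1).
\]
Set $\alpha_j=\E[f(\theta)x_j]$ and $\alpha_{\min}=\min\{|\alpha_j|:\alpha_j\ne0\}$, where we assume $\alpha\neq0$. Then $\alpha_0=0$ and $\alpha_{-j}=-\alpha_j$, and
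\[
f_m=\sum_{|j|\le2m}\alpha_jx_j
\]
is the Fourier partial sum of $f$ of degree $m$.

The network is $\hat f(x;w,c)=c^\top\sigma(w\odot x)$. Write $\hat\E$ for the average over a sample of size $n=TB$, and let
\[
R(w,c)=\tfrac12\E(\hat f-y)^2,\qquad \hat R(w,c)=\tfrac12\hat\E(\hat f-y)^2 .
\]
Split the sample into $T$ batches of size $B$, with empirical risks $\hat R_0,\dots,\hat R_{T-1}$. Algorithm 1 of \cite{JH} is
\begin{align*}
w^{t+1}&=P_{Q_1}\big(w^t-\eta\,(\nabla_w\hat R_t(w^t,c^0)+\lambda w^t)\big),&&0\le t<T,\\
c^{t+1}&=P_{Q_2}\big(c^t-\eta'\hat g_t\big),&&0\le t<T'.
\end{align*}
Here $\hat g_t$ is the gradient in $c$, at $(w^T,c^t)$, of the average loss on $B$ points drawn afresh and uniformly from the same sample. The initial weights are fixed points of their boxes, with $|c^0_j|=r_c/\sqrt m$ for all $j$ and $c^0_{-j}=-c^0_j$ for $j\ge1$. Throughout, $\eta,\lambda>0$ and
\[
\gamma=\eta\lambda<1,\qquad \mu=\frac{r_c}{\lambda\sqrt m},\qquad w^*=\frac{c^0\odot\alpha}{2\lambda},\qquad A=5r_c\sqrt m\,Q_1 .
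\]
Thus $w^*_{-j}=w^*_j$ and $|w^*_j|=\mu|\alpha_j|/2$, and $|\hat f|\le A$ during the first phase.

\subsection{Feature learning in the first phase}

\begin{lem}\label{lem:sym}
Under Assumption~\ref{ass}, $\E[y\,\sigma'(ax_j)x_j]=\alpha_j/2$ for every $j$ and every $a\in\R$.
\end{lem}

\begin{proof}
We have $2\sigma'(ax_j)x_j=x_j+\sign(a)|x_j|$. The shift $\theta\mapsto\theta+1$ modulo $2$ preserves $|x_j|$ and the law of $\theta$, and it changes the sign of $f$. Hence $\E[y|x_j|]=\E[f|x_j|]=0$.
\end{proof}

\begin{thm}\label{thm:first}
Suppose that Assumption~\ref{ass} holds and $Q_1\ge\|w^*\|_\infty$. For $\delta\in(0,1)$ put
\[
\mathcal E=(1-\gamma)^T\|w^0\|_\infty+\mu A+\mu(A+Y)\sqrt{\frac{2\gamma\log(2d/\delta)}{B}} .
\]
With probability at least $1-\delta$, we have $|w^T_j-w^*_j|\le(1-\gamma)^T|w^*_j|+\mathcal E$ for all $j$.
\end{thm}

\begin{proof}
Fix $j$ and let $e_t=w^t_j-w^*_j$. Before projection, the new weight is $(1-\gamma)w_j^t$ plus $\gamma$ times the batch average of
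\[
(c^0_j/\lambda)\,(y-\hat f)\,\sigma'(w^t_jx_j)\,x_j .
\]
This variable is bounded in absolute value by $\mu(A+Y)$. By Lemma~\ref{lem:sym}, its mean given the past is $w^*_j+b_t$ with $|b_t|\le\mu A$. Projection does not increase the distance to $w_j^*$, so
\[
|e_{t+1}|\le|(1-\gamma)e_t+\gamma b_t+\gamma\xi_t|,
\]
where $\xi_t$ is the centered batch average. Hoeffding's lemma gives $\E[e^{\pm s\xi_t}\mid\text{past}]\le e^{s^2V/2}$ for $s>0$, with $V=\mu^2(A+Y)^2/B$. Since $\log\cosh$ is convex,
\[
\E[\cosh(se_{t+1})\mid\text{past}]
\le e^{s^2\gamma^2V/2}\cosh\big((1-\gamma)se_t+\gamma sb_t\big)
\le e^{s^2\gamma^2V/2+\gamma s\mu A}\cosh(se_t)^{1-\gamma}.
\]
By Jensen's inequality, $L_t=\log\E\cosh(se_t)$ satisfies $L_{t+1}\le(1-\gamma)L_t+\gamma(s\mu A+s^2\gamma V/2)$. Therefore
\[
L_T\le s\big((1-\gamma)^T|e_0|+\mu A\big)+s^2\gamma V/2 .
\]
Markov's inequality with $s=u/(\gamma V)$ shows that $|e_T|>(1-\gamma)^T|e_0|+\mu A+u$ has probability at most $2e^{-u^2/(2\gamma V)}$. Take $u^2=2\gamma V\log(2d/\delta)$, sum over $j$, and use $|e_0|\le|w_j^*|+\|w^0\|_\infty$.
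\end{proof}

\section{Representation of the Fourier partial sum}

We need the first phase to be accurate enough to determine signs, and the boxes to be large enough:
\begin{equation}\label{eq:H}
(1-\gamma)^T\le\tfrac12,\qquad \mathcal E\le\mu\alpha_{\min}/8,\qquad Q_1\ge\|w^*\|_\infty,\qquad Q_2\ge16/\mu .
\end{equation}
The last two conditions imply $Q_1Q_2\ge8\|\alpha\|_\infty$.

\begin{lem}\label{lem:rep}
Assume \eqref{eq:H}. On the event of Theorem~\ref{thm:first}, there is $\tilde c$ with $\|\tilde c\|_\infty\le Q_2$ and $\hat f(\,\cdot\,;w^T,\tilde c)=f_m$.
\end{lem}

\begin{proof}
Set $\tilde c_j=0$ if $\alpha_j=0$. For every other $j$ we have $|w^T_j-w^*_j|\le\frac34|w^*_j|$. Thus $w^T_j$ has the sign of $w_j^*$, and $|w^T_j|\ge\mu|\alpha_j|/8$. Set $\tilde c_j=2\alpha_j/w^T_j$. Then $|\tilde c_j|\le16/\mu$ and
\[
\tilde c_j\,\sigma(w^T_jx_j)=\alpha_jx_j+\alpha_j\sign(w^*_j)|x_j| .
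\]
The last term is odd in $j$, so it cancels in the sum over $j$.
\end{proof}

\section{Training the output layer}

Put
\[
\rho=5mQ_1Q_2+Y,\qquad G=\sqrt{5m}\,Q_1\rho .
\]
For weights in the two boxes, $|\hat f-y|\le\rho$, and the gradient $(\hat f-y)\sigma(w\odot x)$ of the loss in $c$ has norm at most $G$. Conditionally on the sample, the second phase is therefore covered by the following lemma.

\begin{lem}\label{lem:last}
Let $F$ be convex and differentiable, with $\|\nabla F\|\le G$ on a compact convex set $K\ni c^0$. Let $c^{t+1}$ be the projection of $c^t-\eta'\hat g_t$ onto $K$, where $\|\hat g_t\|\le G$ and $\E[\hat g_t\mid\text{\rm past}]=\nabla F(c^t)$. With probability at least $1-e^{-\Lambda}$,
\[
F(c^N)\le\min_{u\in K}\Big\{F(u)+\frac{\|u-c^0\|^2}{2\eta'N}\Big\}+\eta'G^2\big(1+\tfrac12\log N+\Lambda\big).
\]
\end{lem}

\begin{proof}
For $k>0$ define
\[
\Phi_k(c)=\min_{u\in K}\Big\{F(u)+\frac{\|c-u\|^2}{2\eta'k}\Big\}.
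\]
Let $u$ attain $\Phi_{k+1}(c^t)$ and put $v=(c^t-u)/(k+1)$. Then $v$ is determined by the past, and $\Phi_{k+1}(c^t)=F(u)+(k+1)\|v\|^2/(2\eta')$. The point $u+v$ lies in $K$. Convexity and nonexpansiveness of the projection give
\[
F(u+v)-F(u)\le\frac{F(c^t)-F(u)}{k+1}\le\inner{\nabla F(c^t),v},
\qquad
\|c^{t+1}-(u+v)\|\le\|kv-\eta'\hat g_t\| .
\]
Use $u+v$ as a candidate in $\Phi_k(c^{t+1})$ and expand the square:
\begin{equation}\label{eq:step}
\Phi_k(c^{t+1})-\Phi_{k+1}(c^t)\le
\underbrace{\inner{\nabla F(c^t)-\hat g_t,v}-\frac{\|v\|^2}{2\eta'}}_{Z_t}+\frac{\eta'\|\hat g_t\|^2}{2k}.
\end{equation}
Take $k=N-t$. Since $|\inner{\hat g_t,v}|\le G\|v\|$, Hoeffding's lemma gives $\E[e^{Z_t/(\eta'G^2)}\mid\text{past}]\le1$. Summing \eqref{eq:step} over $t<N$ and applying \eqref{eq:markov}, we obtain
\[
\Phi_1(c^N)\le\Phi_{N+1}(c^0)+\eta'G^2\big(\Lambda+\tfrac12(1+\log N)\big)
\]
with probability at least $1-e^{-\Lambda}$. Finally, $\Phi_{N+1}\le\Phi_N$, and $F(u)\ge F(c)-G\|c-u\|$ implies $\Phi_1\ge F-\eta'G^2/2$ on $K$.
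\end{proof}

\subsection{From empirical to population risk}

For a random variable $X\in[0,1]$, convexity gives $e^{-X}\le1-\frac58X$ and $e^X\le1+2X$. Hence
\begin{equation}\label{eq:chord}
\E e^{\frac58\E X-X}\le1,\qquad \E e^{X-2\E X}\le1 .
\end{equation}

\begin{lem}\label{lem:gen}
With probability at least $1-e^{-\Lambda}$, all $w,c$ with $\|w\|_\infty\le Q_1$ and $\|c\|_\infty\le Q_2$ satisfy
\[
R(w,c)\le2\hat R(w,c)+\frac{28\,mQ_1Q_2\,\rho}{\sqrt n}+\frac{\rho^2\Lambda}{n}.
\]
\end{lem}

\begin{proof}
Let $q=Q_1Q_2$ and $\psi=\sigma(x)\in[0,1]^d$. Each $\sigma(w_jx_j)$ is a multiple of $\psi_j$ or $\psi_{-j}$, with a coefficient in $[0,Q_1]$. So every network in question is a linear function $\inner{b,\psi}$ with $\|b\|_\infty\le2q$.

For $u\in\R^d$ put
\[
H_u=\min\{(\inner{u,\psi}-y)^2,\rho^2\},\qquad W(u)=\frac n{\rho^2}\Big(\frac58\E H_u-\hat\E H_u\Big).
\]
By \eqref{eq:chord} and independence, $\E e^{W(u)}\le1$. Let $p_b$ be the density of $\mathcal N(b,s^2I)$, where $s^2=\rho q/\sqrt n$. By Markov's inequality, $\int e^Wp_0\le e^\Lambda$ with probability at least $1-e^{-\Lambda}$. On this event, Jensen's inequality gives, for all $\|b\|_\infty\le 2q$ at once,
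\[
\int Wp_b\le\log\int e^Wp_0+\int p_b\log\frac{p_b}{p_0}\le\Lambda+\frac{\|b\|^2}{2s^2}\le\Lambda+\frac{2dq^2}{s^2}.
\]

Now let $b$ represent a network, and let $\Delta=\inner{b,\psi}-y$, so that $|\Delta|\le\rho$. For fixed $\psi$ and $u\sim p_b$, the variable $\zeta=\inner{u-b,\psi}$ has mean zero and variance at most $ds^2$. We have $H_u\le(\Delta+\zeta)^2$. We also have $|\Delta|\le\sqrt{H_u}+|\zeta|$, whence $\Delta^2\le\frac54H_u+5\zeta^2$. Averaging these two inequalities gives
\[
\int(\hat\E H_u)\,p_b\le2\hat R+ds^2,\qquad 2R\le\frac54\int(\E H_u)\,p_b+5ds^2 .
\]
Together with the bound on $\int Wp_b$, this yields
\[
2R\le4\hat R+7ds^2+\frac{2\rho^2}{n}\Big(\Lambda+\frac{2dq^2}{s^2}\Big)
=4\hat R+\frac{11\,dq\rho}{\sqrt n}+\frac{2\rho^2\Lambda}{n}.\qedhere
\]
\end{proof}

We can now prove the risk bound. Let $\hat c$ minimize $\hat R(w^T,\cdot)$ over $[-Q_2,Q_2]^d$, and put $D=\|\hat c-c^0\|$.

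\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{ass} and \eqref{eq:H} hold, and let $\Lambda=\log(3/\delta)$. Let $\eta'>0$ be any step size, possibly depending on the sample. With probability at least $1-2\delta$,
\begin{align*}
R(w^T,c^{T'})\le{}&\frac{D^2}{\eta'T'}+\eta'G^2(2+\log T'+2\Lambda)+2\E(f-f_m)^2+2\E z^2\\
&+\frac{28\,mQ_1Q_2\,\rho}{\sqrt{TB}}+\frac{2\rho^2\Lambda}{TB}.
\end{align*}
\end{thm}

\begin{proof}
The function $f_m$ does not depend on the sample, and $|f_m-y|\le d\|\alpha\|_\infty+Y\le\rho$. By \eqref{eq:chord} and \eqref{eq:markov}, with probability at least $1-\delta/3$,
\[
\hat\E(f_m-y)^2\le2\E(f-f_m)^2+2\E z^2+\rho^2\Lambda/n .
\]
By Lemma~\ref{lem:rep}, $2\hat R(w^T,\hat c)\le\hat\E(f_m-y)^2$ with probability at least $1-\delta$. By Lemma~\ref{lem:last}, applied conditionally on the sample, with probability at least $1-\delta/3$,
\[
2\hat R(w^T,c^{T'})\le2\hat R(w^T,\hat c)+\frac{D^2}{\eta'T'}+\eta'G^2(2+\log T'+2\Lambda).
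\]
Insert these three inequalities into Lemma~\ref{lem:gen}, which fails with probability at most $\delta/3$.
\end{proof}

It remains to substitute the parameters of \cite{JH}. Suppose that the summands in \eqref{eq:mixture} are $r\ge1$ times continuously differentiable in $\theta$, and let $C(g_l),C(h_l)$ bound the $L^2$ norms of their $r$-th derivatives. Parseval's identity gives
\begin{equation}\label{eq:tail}
2\E(f-f_m)^2\le\frac{2\E(f^{(r)})^2}{(\pi m)^{2r}}\le\frac{C_f^2}{m^{2r}},\qquad C_f=\sum_lC(g_l)+\sum_lC(h_l).
\end{equation}
If the constants are instead defined by uniform truncation estimates, as in \cite[Section 3]{JH}, the outer inequality holds up to a universal factor by the triangle inequality.

The gradient bound of \cite{JH} is $M'=2G$. For a parameter $M>0$, their step size and leading optimization term have the form
\begin{equation}\label{eq:eta}
\eta'=\min\Big\{\frac1{10Q_1^2},\ \Theta\Big(\frac{D}{\sqrt{M\log(1/\delta)\,T'\log T'}}\Big)\Big\},
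\qquad
\Pi=\sqrt{\frac{M\log(1/\delta)\,D^2\log T'}{T'}} .
\end{equation}
If $D=0$, the iterates stay at $\hat c$ and there is no optimization error.

\begin{cor}[Theorem 10 of \cite{JH}]\label{cor:JH}
Let $m,T'\ge2$, $r_c<1$ and $\delta<1/2$, and let Assumption~\ref{ass} hold. Let $Q_1\ge\|w^*\|_\infty$ and $Q_2\ge16/\mu$, with $Q_1Q_2=O(\|\alpha\|_\infty)$. Suppose that $(1-\gamma)^T\le1/2$, that
\begin{equation}\label{eq:JH}
(1-\gamma)^T\|w^0\|_\infty+\mu A+\mu(A+Y)\frac{\sqrt{\log m}\,\log(1/\delta)}{\sqrt B}\lesssim r_c\mu\|\alpha\|_\infty,
\end{equation}
and that $\alpha_{\min}\ge Cr_c(\|\alpha\|_\infty+\|f\|_\infty)$ for a large enough constant $C$. Use \eqref{eq:eta} with $M=M'^2$. Then, with probability at least $1-2\delta\ge1-(T+1)\delta$,
\[
R(w^T,c^{T'})\le O\Big(\frac{M'D^2}{T'}+\Pi\Big)+\frac{C_f^2}{m^{2r}}+2\E z^2
+O\Big(\big(m\|\alpha\|_\infty+\|f\|_\infty+\kappa\big)\|\alpha\|_\infty\frac{m}{\sqrt{TB}}\Big).
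\]
\end{cor}

\begin{proof}
By \eqref{eq:JH}, $\mathcal E\lesssim r_c\mu\|\alpha\|_\infty$. So \eqref{eq:H} holds for large $C$, and Theorem~\ref{thm:main} applies. The second and third terms of \eqref{eq:JH} also give
\begin{equation}\label{eq:conseq}
\sqrt m\,Q_1\lesssim\|\alpha\|_\infty\le Y,\qquad Y\Lambda\lesssim\|\alpha\|_\infty\sqrt B .
\end{equation}
The first of these gives $Q_1^2\lesssim M'$. Hence the two terms of the theorem that contain $\eta'$ are $O(M'D^2/T'+\Pi)$. The second gives $\Lambda\lesssim\sqrt B$ and then $\rho\Lambda\lesssim mQ_1Q_2\sqrt B$. Hence the last term of the theorem is absorbed by the one before it. Now use \eqref{eq:tail} and $Q_1Q_2=O(\|\alpha\|_\infty)$.
\end{proof}

\begin{rem}[Comparison of the hypotheses]
Theorem 10 of \cite{JH} specifies the first phase by reference to their Theorem 2. Its proof takes $T$ large and invokes their Lemma 6, whose displayed hypothesis is \eqref{eq:JH}. They write the first term as $(1-\gamma)^{T-1}\|w^1-\gamma w^*\|_\infty$. Our proof gives that version too: condition on the first batch, start the recursion at $t=1$, and use $|e_1|\le(1-\gamma)|w_j^*|+\|w^1-\gamma w^*\|_\infty$. This also allows $w^0$ outside the box.

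The relation $Q_1Q_2=O(\|\alpha\|_\infty)$ is the one used in their Lemma 9. Their radius $Q_2=8\lambda\sqrt m/r_c^2$ is at least $16/\mu$, because the condition on $\alpha_{\min}$ forces $r_c\le1/2$. With this radius and $Q_1$ of order $\|w^*\|_\infty$, the relation hides a factor $1/r_c$, there as well as here. With $Q_2=16/\mu$ it hides only a universal constant.
\end{rem}

\begin{rem}[Comparison of the conclusions]
The bound in \cite{JH} has a further nonnegative term $\sqrt{\nu/(TB)}$, which we do not need. It is also printed with $M=M'$ in \eqref{eq:eta}. That expression is quoted from \cite[Theorem 3.3]{LZ}, where the corresponding parameter is the \emph{square} of the noise bound. So $M=M'^2$ is the version that the argument of \cite{JH} supports.

For $M=M'$, the appendix proves Corollary~\ref{cor:JH} with $\Pi$ replaced by $\Pi+Y^2(\Pi+\Pi^2)$. For labels with $Y=O(1)$, this is the printed formula whenever $\Pi=O(1)$. For larger $\Pi$ the printed bound exceeds the risk of the zero function. We make no claim about the unsquared formula beyond this.
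\end{rem}

\section{Discussion and conclusions}

The proof shows how little the risk bound asks of the first layer. Because $f$ is orthogonal to every $|x_j|$, the labels push each diagonal weight in a direction that does not depend on that weight. Once the weights at $j$ and $-j$ share a sign, their two neurons produce $x_j$ exactly. What remains is a bounded linear regression problem.

The factor $\gamma$ in $\mathcal E$ also shows that large batches are unnecessary. Take $\eta=2\log T/(\lambda T)$, as suggested in \cite{JH}, and $\delta=T^{-2}$. Then $\mathcal E\to\mu A$ as $T\to\infty$. If $A<\alpha_{\min}/8$, the first two conditions in \eqref{eq:H} therefore hold for all large $T$, even with $B=1$.

\begin{thebibliography}{99}

\bibitem{JH} H. Jeong and J. Han, Robust Fourier neural networks, arXiv:2409.02052, 2024.

\bibitem{Tancik} M. Tancik et al., Fourier features let networks learn high frequency functions in low dimensional domains, NeurIPS, 2020.

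\bibitem{LZ} Z. Liu and Z. Zhou, Revisiting the last-iterate convergence of stochastic gradient methods, ICLR, 2024; arXiv:2312.08531.

\bibitem{MH} A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas and M. A. Erdogdu, Neural networks efficiently learn low-dimensional representations with SGD, ICLR, 2023.

\bibitem{ZG} M. Zamani and F. Glineur, Exact convergence rate of the last iterate in subgradient methods, arXiv:2307.11134, 2023.

\bibitem{DD} D. Davis and D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, SIAM J. Optim. 29, 2019.

\bibitem{GS} B. Grimmer and Q. Shen, Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization, arXiv:2610.42048, 2026.

\bibitem{CR} L. Condat and P. Richt\'arik, Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent, arXiv:2611.32428, 2026.

\bibitem{BCCP} G. Beretta, T. Cesari, R. Colomboni and A. Paudice, Sharp last-iterate bounds for the stochastic subgradient method, arXiv:2611.27922, 2026.

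\bibitem{LNNEN} Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene and H. L. Nguyen, High probability convergence of stochastic gradient methods, ICML, 2023.

\bibitem{HLPR} N. J. A. Harvey, C. Liaw, Y. Plan and S. Randhawa, Tight analyses for non-smooth stochastic gradient descent, COLT, 2019.

\bibitem{LST} J. Langford and J. Shawe-Taylor, PAC-Bayes and margins, NIPS, 2002.

\bibitem{AC} J.-Y. Audibert and O. Catoni, Robust linear least squares regression, Ann. Statist. 39, 2011.

\bibitem{Oliveira} R. I. Oliveira, The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties, arXiv:1312.2903, 2013.

\end{thebibliography}

\appendix
\section*{Appendix: the unsquared constant}

Condition on the sample, and put $F=\hat R(w^T,\cdot)$, $N=T'$, $\beta=5mQ_1^2$ and $S=\eta'G\sqrt\beta\,(\Lambda+\log N)$. We claim that, with probability at least $1-e^{-\Lambda}$,
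\begin{equation}\label{eq:refined}
F(c^N)\le\Phi_N(c^0)+O\big(S\sqrt{F(c^0)}+S^2\big).
\end{equation}
In the setting of Corollary~\ref{cor:JH} with $M=M'$, \eqref{eq:conseq} gives $F(c^0)\le(A+Y)^2/2\lesssim Y^2$ and $S\lesssim Y\Pi$. Using \eqref{eq:refined} in place of Lemma~\ref{lem:last} then proves the assertion in Remark 2.

\begin{proof}[Proof of \eqref{eq:refined}]
By the Cauchy--Schwarz inequality, $\|\nabla F(c^i)\|$ and $\E[\|\hat g_i\|\mid\text{past}]$ are at most $\sqrt{2\beta F(c^i)}$. For a level $H>0$ chosen below, put
\[
G_1=\min\{G,\sqrt{2\beta H}\},\qquad k_0=G/G_1\ge1,\qquad U=5\eta'GG_1 .
\]
Call a time $i$ good if $F(c^i)\le H$, and consider \eqref{eq:step} at a good time with $k\ge k_0$. From $\Phi_{k+1}(c^i)\le F(c^i)\le F(u)+G_1(k+1)\|v\|$ we get $\|v\|\le2\eta'G_1$. Also $\E\|\hat g_i\|^2\le GG_1$, where expectations are conditional on the past. Hence $X=\inner{\nabla F(c^i)-\hat g_i,v}+\eta'\|\hat g_i\|^2/(2k)$ satisfies
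\[
|X|\le U,\qquad \E X\le\frac U{10k},\qquad \E X^2\le\frac{2U\|v\|^2}{5\eta'}+\frac{U^2}{50k}.
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that
\[
\E\exp\Big(\frac1U\Big(X-\frac{\|v\|^2}{2\eta'}\Big)-\frac1k\Big)\le1 .
\]
For each $1\le t\le N$, apply \eqref{eq:markov} to these exponents at the good times $i<t$, with $k=k_0+t-i-1$, and take a union bound over $t$. With probability at least $1-e^{-\Lambda}$, every $t$ preceded only by good times satisfies
\[
\Phi_{k_0}(c^t)\le\Phi_t(c^0)+U(1+2\log N+\Lambda).
\]
Convexity gives $F(c^t)-\Phi_{k_0}(c^t)\le\eta'k_0\|\nabla F(c^t)\|^2/2\le U\max\{1,F(c^t)/H\}$. So, for these $t$ and a universal constant $C_0$,
\[
F(c^t)\le\Phi_t(c^0)+C_0S\sqrt H\,\max\{1,F(c^t)/H\}.
\]
Choose $H=2F(c^0)+4C_0^2S^2$. As $\Phi_t(c^0)\le F(c^0)$, the right side is at most $H/2+\max\{H,F(c^t)\}/2$, which forces $F(c^t)\le H$. Time $0$ is good, so by induction all times are good. The last display with $t=N$ is then \eqref{eq:refined}.
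\end{proof}

\end{document}
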